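# Reactive Marketing and the Cost of Support: A Short Proof of the Desai–Liu Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that endorses a social cause may face a fact-check before consumers decide whether to support it. Desai and Liu (2025) model this situation with two firm types, a committed messaging policy, a noisy binary investigation, and a Bayesian consumer. Their main result determines when the firm makes its message credible enough to survive a negative finding (*self-sufficiency*) and when it counts on a positive one (*complementarity*).

We give a short, self-contained proof of that result. Bayes' rule writes the firm's profit as a ratio whose denominator is a consumer belief. This bounds the profit of every strategy at once, and the two strategies appear as the cases of equality. Their comparison is a single inequality between beliefs, from which both of Desai and Liu's cutoffs follow.

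The proof also shows that, for an interior prior, the optimal strategy is unique except at explicit ties. We do not treat the extensions to confirmation bias or multiple receiver groups.

## 1 Introduction

Firms routinely respond to public events by declaring support for a cause. Such declarations are cheap, and few consumers can tell whether a firm's conduct matches its words. Fact-checkers can look into the matter, although they make mistakes. A firm must then decide how often to speak for causes that it does not fit. If it does so rarely, consumers believe it even when a fact-checker objects. If it does so often, it has more chances to win support, but it wins only when the fact-checker agrees.

Desai and Liu (2025), henceforth DL, resolve this trade-off in their Proposition 2. The firm relies on the fact-checker when the chance that an authentic message is validated exceeds one cutoff and the consumer's prior lies below another. In this paper, we give a simpler proof of their result, which also shows that the two cutoffs have a common source.

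### 1.1 Overview of Model and Results

We work in DL's baseline model. A sender of good or bad fit commits to a probability of messaging for each type. An investigator validates a good type with probability $p$ and a bad type with probability $q$, where $0<q<p<1$. A Bayesian receiver supports a message if their final belief is high enough, and silence earns nothing.

The proof asks how many authentic messages the sender spends per supported message. If every message is supported, this cost is the receiver's belief after seeing the message. It cannot fall below $\bar\rho$, the lowest belief that survives a negative finding. If only validated messages are supported, the cost is the belief after validation divided by $p$. The supply of authentic messages is limited by the prior $\rho_0$. Thus, for $0<\rho_0<\bar\rho$, complementarity is strictly better exactly when the belief it leaves after validation is below $p\bar\rho$. That belief is the larger of two numbers, and each number gives one of DL's cutoffs.

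The same calculation yields DL's profit formulas. For completeness, we also prove their result on automatic affirmation, so that all three baseline propositions are covered. We assume no result from DL or from persuasion theory.

### 1.2 Relationship with the Literature

The model, the two strategies, the cutoffs, and the profit formulas are due to DL, and theirs is the only earlier proof that we know. It is also elementary. After a preliminary lemma on posteriors, used for automatic affirmation, it takes three steps:

1. A monotonicity argument reduces the sender's problem to two candidates.
2. Each candidate is computed and substituted into the profit function.
3. An auxiliary cutoff for the prior is introduced, and the profits are compared on each side of it, for low and for high $p$.

We keep DL's calculation of the receiver's response and their distinction between support after both signals and support after one. We replace the first two steps by direct bounds, which give optimality, uniqueness, and the profits together. The third step reduces to comparing two fractions with the same numerator, with no auxiliary cutoff and no division of the parameter space.

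Our bounds come from Bayesian persuasion. In the prosecutor example of Kamenica and Gentzkow (2011), the highest attainable conviction rate is the prior divided by the judge's threshold. This well-known bound is Markov's inequality for the posterior. We use the same idea twice, once before the investigation and once after validation. What we add is the observation that the two uses reduce DL's result to inequality (5) below.

Finally, a broader literature studies receivers who have a second source of information. Kolotilin (2014, 2018) analyzes the trade-off between the frequency and the persuasiveness of favorable messages, and Guo and Shmaya (2019) characterize optimal disclosure to an informed receiver. Ederer and Min (2022) and Yang, Yao, and Zhou (2025) study senders who face a lie detector. DL's sender has only one message that can be supported, so the usual solution with unrestricted messages does not apply. Section 4 gives an example.

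Section 2 states the model, Section 3 presents the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model

We follow DL's notation.

### 2.1 Sender and Reactive Messages

The sender's fit with a cause is good ($\theta=1$) with probability $\rho_0\in[0,1]$ and bad ($\theta=0$) otherwise. A strategy $(r_G,r_B)\in[0,1]^2$ gives the probabilities with which the two types send a message ($m=1$) rather than stay silent. A message from the good type is *authentic*. The sender's expected profit $\pi$ is the probability that a message is sent and supported.

### 2.2 Receiver

After a message, the receiver chooses whether to support it ($a=1$) or not ($a=0$), and obtains $va-(a-\theta)^2$, up to a constant. Here $v\in[0,1]$ is the self-signaling incentive. An indifferent receiver supports the message. Silence cannot be supported.

### 2.3 Investigator

Each message is followed by a signal $s\in\{0,1\}$. Validation ($s=1$) has probability $p$ if $\theta=1$ and probability $q$ if $\theta=0$. DL assume $0<q<\frac12<p<1$. We use only $0<q<p<1$.

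### 2.4 Game Structure and Bayesian Updating

The sender first commits publicly to a strategy. The type, message, and signal are then realized, and the receiver acts. An equilibrium strategy maximizes $\pi$ given the receiver's best response.

A strategy that never produces a message earns zero. Under any other strategy, the receiver's belief that $\theta=1$ after a message is

$$
\rho_1=\frac{\rho_0r_G}{\rho_0r_G+(1-\rho_0)r_B}. \tag{1}
$$

After signal $s$, it becomes $\rho_2(s)$, where

$$
\rho_2(1)=\frac{p\rho_1}{p\rho_1+q(1-\rho_1)},\qquad
\rho_2(0)=\frac{(1-p)\rho_1}{(1-p)\rho_1+(1-q)(1-\rho_1)}. \tag{2}
$$

## 3 Analysis

### 3.1 Receiver's Strategy

The receiver's expected gain from supporting is $v+2\rho_2(s)-1$. They therefore support exactly when $\rho_2(s)\ge c\equiv\frac{1-v}{2}$. By (1) and (2),

$$
\text{support after } s=0\iff \rho_1\ge\bar\rho\iff r_B\le b_0r_G, \tag{3}
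$$

$$
\text{support after } s=1\iff \rho_2(1)\ge c\iff r_B\le b_1r_G, \tag{4}
$$

where

$$
\bar\rho=\frac{(1-v)(1-q)}{D},\qquad D=(1-v)(1-q)+(1+v)(1-p),
$$

$$
b_0=\frac{1-p}{1-q}\cdot\frac{1+v}{1-v}\cdot\frac{\rho_0}{1-\rho_0},\qquad
b_1=\frac{p}{q}\cdot\frac{1+v}{1-v}\cdot\frac{\rho_0}{1-\rho_0}.
$$

In each of (3) and (4), the two inequalities bind together. Note that $\bar\rho<1$. We use $b_0$ and $b_1$ only when $\rho_0<\bar\rho$, which forces $\rho_0<1$ and $v<1$. Since $p>q$, we have $\rho_2(1)\ge\rho_2(0)$, so support after $s=0$ implies support after $s=1$.

### 3.2 Sender's Strategy

Our propositions are numbered as in DL. We start with priors so favorable that the sender needs no restraint.

**Proposition 1 (Automatic Affirmation).** *If $\rho_0\ge\bar\rho$, the strategy $(1,1)$ is supported after both signals and is optimal. It is the only optimal strategy if also $0<\rho_0<1$. For $v<1$, we have $\partial\bar\rho/\partial v<0$ and $\partial\bar\rho/\partial p>0$, and $\partial^2\bar\rho/\partial v\,\partial p$ has the sign of $\frac{p-q}{2-p-q}-v$.*

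For lower priors, *self-sufficiency* is the strategy $(1,r_B^{\mathrm{self}})$ and *complementarity* is the strategy $(1,r_B^{\mathrm{comp}})$, where

$$
r_B^{\mathrm{self}}=b_0,\qquad r_B^{\mathrm{comp}}=\min\{b_1,1\}.
$$

The main result uses the cutoffs

$$
\bar p=\frac{2-(1-v)q}{3-2q+v},\qquad
\hat\rho=\frac{(1-q)q(1-v)}{(p-q)q(1-v)+2(1-p)}.
$$

**Proposition 2 (Self-Sufficiency and Complementarity).** *Let $\rho_0<\bar\rho$.*

*(i) **Internal focus.** If $p\le\bar p$, self-sufficiency is optimal.*

*(ii) **External focus.** If $p>\bar p$, complementarity is optimal for $\rho_0<\hat\rho$, and self-sufficiency is optimal for $\hat\rho\le\rho_0<\bar\rho$. Both ranges are nonempty.*

*Suppose also that $\rho_0>0$. Then $r_B^{\mathrm{self}}<r_B^{\mathrm{comp}}$. Self-sufficiency is supported after both signals, and complementarity only after validation. The optimal strategy is unique unless $p\ge\bar p$ and $\rho_0\le\hat\rho$ with at least one equality. In that case, exactly these two strategies are optimal.*

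To see what connects the two cutoffs, let

$$
\rho^V=\frac{p\rho_0}{p\rho_0+q(1-\rho_0)}
$$

be the belief that validation alone would produce. Under complementarity, the sender adds inauthentic messages until a validated message is barely acceptable, or until none are left to add. The belief after validation is then $\max\{c,\rho^V\}$. For $0<\rho_0<\bar\rho$, the proof shows that complementarity is strictly better than self-sufficiency if and only if

$$
\boxed{\ \max\{c,\rho^V\}<p\bar\rho.\ } \tag{5}
$$

The condition $c<p\bar\rho$ is $p>\bar p$, and the condition $\rho^V<p\bar\rho$ is $\rho_0<\hat\rho$.

For example, take $q=0.3$ and $v=0.1$, as in DL's Figure 3, so that $c=0.45$. If $p=0.6$, then $p\bar\rho\approx0.353$, and (5) fails at every prior. If $p=0.9$, then $p\bar\rho\approx0.766$, and (5) holds until $\rho^V$ reaches that level at $\rho_0\approx0.522$.

The profits are a by-product of the proof.

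**Proposition 3 (Sender's Profit).** *Profit equals $1$ under automatic affirmation. For $\rho_0<\bar\rho$, self-sufficiency and complementarity earn*

$$
\pi^{\mathrm{self}}=\rho_0\left(1+\frac{1+v}{1-v}\cdot\frac{1-p}{1-q}\right)<1,\qquad
\pi^{\mathrm{comp}}=\min\left\{\frac{2p\rho_0}{1-v},\ p\rho_0+q(1-\rho_0)\right\}<1.
$$

*For $\rho_0>0$, equilibrium profit is strictly increasing in $p$ within the complementarity regime, and weakly decreasing in $p$ within each of the other two.*

## 4 Summary and Conclusions

DL's baseline characterization follows from counting the authentic messages needed per unit of support. The receiver's standard of belief sets a floor on this cost for each of the two ways of being supported. Self-sufficiency and complementarity are the best strategies of each kind, and inequality (5) decides between them.

### Limitations and Future Research

The argument identifies the receiver's beliefs with true conditional probabilities. That identification fails under confirmation bias, and we make no claim about that extension or about DL's extension to several receiver groups.

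The result itself depends on there being only one message that can be supported. Take $v=0$, $p=0.9$, $q=0.1$, and $\rho_0=0.5$. Propositions 2 and 3 give a maximal profit of $5/9$. With two supportable messages, the sender could induce the beliefs $0.1$ and $0.9$ with equal probability. The first would be supported after validation and the second always, for a profit of $\frac12(0.18)+\frac12=0.59>5/9$. How firms use graded endorsements is therefore a separate question.

## References

Desai, P. S. and Liu, J. (2025). Reactive marketing and the co-production of (in)authenticity. arXiv:2511.16793.

Ederer, F. and Min, W. (2022). Bayesian persuasion with lie detection. NBER Working Paper 30065.

Guo, Y. and Shmaya, E. (2019). The interval structure of optimal disclosure. *Econometrica*, 87(2):653–675.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101(6):2590–2615.

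Kolotilin, A. (2014). Optimal information disclosure: Quantity vs. quality. Working paper.

Kolotilin, A. (2018). Optimal information disclosure: A linear programming approach. *Theoretical Economics*, 13:607–635.

Yang, W., Yao, Y., and Zhou, P. (2025). Strategic disinformation generation and detection. Working paper.

## Appendix: Proofs

**Proof of Proposition 1.** The strategy $(1,1)$ gives $\rho_1=\rho_0\ge\bar\rho$. By (3), it earns the largest possible profit, $1$. If $0<\rho_0<1$, every other strategy is silent with positive probability and earns less. The signs follow from

$$
\frac{\partial\bar\rho}{\partial v}=-\frac{2(1-p)(1-q)}{D^2},\quad
\frac{\partial\bar\rho}{\partial p}=\frac{(1-v^2)(1-q)}{D^2},\quad
\frac{\partial^2\bar\rho}{\partial v\,\partial p}=\frac{2(1-q)\,[\,p-q-v(2-p-q)\,]}{D^3}.\qquad\blacksquare
$$

**Proof of Proposition 2.** If $\rho_0=0$, every strategy earns zero and is optimal, so let $0<\rho_0<\bar\rho$. Applying (3) to $(1,1)$ gives $b_0<1$. Hence $b_0=r_B^{\mathrm{self}}<r_B^{\mathrm{comp}}\le b_1$. By (3) and (4), self-sufficiency is supported after both signals and complementarity only after $s=1$. Every strategy with positive profit is of one of these two kinds.

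*The bounds.* If a strategy is supported after both signals, Bayes' rule and (3) give

$$
\pi=\Pr(m=1)=\frac{\rho_0r_G}{\rho_1}\le\frac{\rho_0}{\bar\rho},
$$

with equality exactly at $(1,b_0)$, which is self-sufficiency.

If it is supported only after $s=1$, then $\pi=\Pr(m=1,s=1)$, so

$$
\pi=\frac{p\rho_0r_G}{\rho_2(1)}\le\frac{p\rho_0}{c}
\qquad\text{and}\qquad
\pi\le p\rho_0+q(1-\rho_0)=\frac{p\rho_0}{\rho^V}.
$$

These bind exactly at $(1,b_1)$ and $(1,1)$, respectively. Complementarity is one of these two points. The other, if different, is infeasible ($b_1>1$) or unsupported ($b_1<1$). Thus each of the two named strategies is the unique best of its kind, and

$$
\pi^{\mathrm{self}}=\frac{p\rho_0}{p\bar\rho},\qquad
\pi^{\mathrm{comp}}=\frac{p\rho_0}{\max\{c,\rho^V\}}. \tag{6}
$$

*The comparison.* The numerators in (6) agree, so complementarity is strictly better exactly when (5) holds. Writing $D=(1-v)(p-q)+2(1-p)$, we obtain

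$$
c<p\bar\rho\iff D<2p(1-q)\iff p>\bar p,
$$

$$
\rho^V<p\bar\rho\iff\rho_0<\bar\rho\,[\,q+(p-q)\rho_0\,]\iff\rho_0<\frac{q\bar\rho}{1-(p-q)\bar\rho}=\hat\rho.
$$

Here $1-(p-q)\bar\rho>q$, so $0<\hat\rho<\bar\rho$. This proves (i) and (ii). Both chains also hold with equalities in place of inequalities, so $\max\{c,\rho^V\}=p\bar\rho$ exactly at the stated ties. $\blacksquare$

**Proof of Proposition 3.** The profit under automatic affirmation was found above. The other two formulas are (6) written out, and both vanish at $\rho_0=0$, as they should. They satisfy $\pi^{\mathrm{self}}=\rho_0/\bar\rho<1$ and $\pi^{\mathrm{comp}}\le p<1$. For $\rho_0>0$, the first is decreasing in $p$, and the second is the minimum of two strictly increasing functions of $p$. $\blacksquare$
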